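# How Many Evaluations Does It Take to Impose a Physical Symmetry?

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained model can be made nearly invariant by evaluating it on transformed inputs and combining the results. For a non-compact group, existing theory says when an average of this kind becomes invariant, but not how many evaluations it needs or whether the mean is the right way to combine them. In this paper we study the number of evaluations that brings every bounded Lipschitz model within $\varepsilon$ of invariance, allowing any rule of combination. For every connected Lie group this number is either polynomial in $1/\varepsilon$ or $\exp(\Theta(1/\varepsilon))$. It is polynomial exactly when a single group element contracts all the directions that conjugation can contract. Amenability is not needed, since a nonlinear rule, the averaged midrange, works on every group. For unimodular groups of exponential growth this rule attains the optimal exponential rate, and any average needs essentially the square of its cost. The Lorentz group costs $e^{(2+o(1))/\varepsilon}$ evaluations, although no average brings its defect below $0.924$. The best averages for the affine, similarity, Heisenberg and rigid-motion groups use on the order of $\varepsilon^{-2}$, $\varepsilon^{-3}$, $\varepsilon^{-6}$ and $\varepsilon^{-7}$ evaluations, and no rule with fixed nodes improves these exponents.

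## 1 Introduction

Group averaging imposes a symmetry on a model after training [3, 19]. Mendiratta, Lee and Gang [13] asked for which non-compact groups it still works. They showed that ball averages become invariant exactly under polynomial volume growth, and gave other averaging sets for the affine and similarity groups. They also found that the worst-case defect of the Lorentz ball average, under a boost of rapidity $t$, tends to $2\tanh(t/2)$.

These averages are integrals, while an implementation evaluates the model finitely many times, sixteen in the jet-tagging experiment of [13]. In this paper we ask how many evaluations a given accuracy requires. We let the values be combined in any way that leaves invariant models unchanged, so that the answer is a property of the symmetry and not of the mean. The resulting order of the groups is unexpected. The affine group, which has exponential growth, is as cheap as translations of a line. The Poincaré group in one space dimension, which is also amenable and of exponential growth, is exponentially expensive. The Lorentz group, for which averaging fails, has a cost of the same exponential type.

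**Our contributions.** In Section 3 we give a nonlinear rule whose defect at cutoff $H$ is at most $1/H$ on every group, and we show that no average over the Lorentz group beats the constant $2\tanh(t/2)$. In Section 4 we prove the dichotomy between polynomial and exponential cost for all connected Lie groups, with an algebraic criterion. In Section 5 we find the exact exponential rate for every unimodular group, and the exact polynomial exponent for each remaining group of [13]. Table 1 collects the results.

**Related work.** The closest work is that of Tahmasebi and Weber [16], who introduced averaging complexity for finite groups and linear rules, with error measured in $L^2$. Finitely supported measures that are almost invariant against Lipschitz functions appear, without bounds on their support, in the theory of amenable and skew-amenable groups [8, 14, 15]. Tessera [17] controlled the diameter of Følner sets in amenable Lie groups, which gives an exponential upper bound on our cost for those groups. Our lower bounds for averages adapt the ball-averaging argument of Coulhon and Saloff-Coste [2]. For solvable groups, our criterion is the condition NC that Varopoulos introduced for heat kernels [18], in the form given in [6, Lemma 2.5].

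Among nonlinear rules, the midrange over a ball is used in Lipschitz extension [10], and MacDonald et al. [11] observed that a maximum over a compact set is locally invariant when it is attained only in the interior. Local Lipschitz filters [9] pose a related query problem on graphs, where all Lipschitz functions must be preserved. Zhou et al. [19] treat non-compact groups by frames, analytic continuation and data-dependent projection, each of which uses more than the values of the model at fixed transformations.

## 2 Preliminaries

Throughout, $G$ is a connected Lie group of dimension $m\ge1$, with Lie algebra $\mathfrak g$, left Haar measure $\mu$ and a left-invariant Riemannian distance $d$. We write $|g|$ for the distance from the identity and $B_r=\{g:|g|\le r\}$. Constants $c,C>0$ depend only on $G$ and $d$, and $\varepsilon$ is sufficiently small.

**Models and profiles.** As in [13], the defect of a model is $\mathrm{def}_h(f)=\sup_x|f(hx)-f(x)|$. We consider models with values in $[-1,1]$ and $\mathrm{def}_h(f)\le|h|$. Some regularity is necessary, because an arbitrarily small shift can move a finite set off itself.

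The *profile* of $f$ at $x$ is $u(g)=f(g^{-1}x)$. It lies in the set $\mathcal L$ of 1-Lipschitz functions $G\to[-1,1]$, and for a free action every element of $\mathcal L$ is a profile. The profile at $h^{-1}x$ is $u^h(g)=u(hg)$.

**Rules.** A *rule* is a map $\Phi:\mathcal L\to\mathbb R$ that depends only on the values of $u$ on a finite set $S\subset G$ of *nodes*, and sends each constant function to its value. Applying $\Phi$ to the profile at each input gives a new model, and leaves invariant models unchanged. An *average* is a rule $\sum_{s\in S}w_su(s)$ with nonnegative weights of sum one. An *adaptive rule* may choose each node after seeing the earlier values.

**Defect and cost.** The worst-case defect of the new model is

$$\Delta_h(\Phi)=\sup_{u\in\mathcal L}|\Phi(u^h)-\Phi(u)|,\qquad \Delta(\Phi)=\sup_{|h|\le1}\Delta_h(\Phi).$$

We use the same notation for functionals that read infinitely many values. Subdividing a geodesic gives

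$$\Delta_h(\Phi)\le\lceil|h|\rceil\,\Delta(\Phi).\tag{1}$$

The *cost* $N(\varepsilon)$ is the least number of nodes of a rule with $\Delta(\Phi)\le\varepsilon$. The least number for an average is $N_{\rm av}(\varepsilon)\ge N(\varepsilon)$.

**Volume growth.** The *growth rate* of $G$ is $p=\lim_{r\to\infty}r^{-1}\log\mu(B_r)$. The group has polynomial growth if and only if all eigenvalues of all $\mathrm{Ad}(g)$ have modulus one. It is then unimodular, with $\mu(B_r)\asymp r^D$ for $r\ge1$ and an integer *degree* $D$, and otherwise $p>0$ [5, 7].

On $\mathrm{SO}(1,n)^+$ we use the standard metric, in which a boost of rapidity $t$ has length $t$ and the orbit map $g\mapsto go$ is a Riemannian submersion onto hyperbolic space. Then $\mu(B_r)\asymp e^{(n-1)r}$ for $r\ge1$.

**Table 1:** Evaluations needed for defect $\varepsilon$. The groups are those of [13], together with the Poincaré group $\mathrm{ISO}(1,1)$ in the metric of Appendix C. Polynomial entries are exact up to constants for averages, and up to a power of $\log(1/\varepsilon)$ for arbitrary rules.

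| group | volume growth | amenable | best average | best rule |
|---|---|---|---|---|
| $\mathrm{SO}(3)$ | compact | yes | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |
| $\mathbb R^m$, $\mathbb R^m_{>0}$ | polynomial | yes | $\varepsilon^{-2m}$ | $\varepsilon^{-2m}$ |
| $\mathrm{Heis}_3$ | polynomial | yes | $\varepsilon^{-6}$ | $\varepsilon^{-6}$ |
| $\mathrm{SE}(3)$ | polynomial | yes | $\varepsilon^{-7}$ | $\varepsilon^{-7}$ |
| $\mathrm{Aff}(1)$ | exponential | yes | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $\mathrm{SIM}(2)$ | exponential | yes | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |
| $\mathrm{ISO}(1,1)$ | exponential | yes | $e^{(2+o(1))/\varepsilon}$ | $e^{(1+o(1))/\varepsilon}$ |
| $\mathrm{SO}(1,3)^+$ | exponential | no | impossible | $e^{(2+o(1))/\varepsilon}$ |
| $\mathrm{SO}(1,4)^+$ | exponential | no | impossible | $e^{(3+o(1))/\varepsilon}$ |

## 3 Invariance without amenability

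Under exponential growth, shifting a ball replaces a fixed share of its volume, and the mean responds to that share. The maximum over a ball is instead monotone in the radius and bounded, so it changes slowly at most radii. This suggests the *averaged midrange*

$$M_Hu=\frac1{2H}\int_0^H\Big(\sup_{B_r}u+\inf_{B_r}u\Big)\,dr.$$

**Proposition 1 (The averaged midrange).** *For every function $u:G\to[-1,1]$ and every $h\in G$,*

$$|M_Hu^h-M_Hu|\le|h|/H.$$

*If $G$ is not compact, no functional that reads only $B_H$ and preserves constants satisfies this bound with a constant smaller than $1/H$. Moreover, for every $G$,*

$$N(\varepsilon)\le C\varepsilon^{-2m}\mu(B_{1/\varepsilon+3}).\tag{2}$$

The bound $|h|/H$ is the defect of the ball average on the real line, and here it holds on every group. Averages behave differently.

**Proposition 2 (Limits of averaging).** *(a) If $G$ is amenable, then $N_{\rm av}(\varepsilon)\le e^{C/\varepsilon}$. Otherwise $N_{\rm av}(\varepsilon)=\infty$ for small $\varepsilon$.*

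*(b) Let $\nu$ be any probability distribution on $\mathrm{SO}(1,3)^+$, and let $A_\nu u=\int u\,d\nu$. For every $t>0$, some boost $h$ of rapidity $t$ has $\Delta_h(A_\nu)\ge2\tanh(t/2)$.*

Part (a) follows from known results on Følner sets. Part (b) says that the limit found in [13] for balls is optimal among all averages, even on Lipschitz models. Under unit boosts, averaging can lower the worst-case defect from $1$ only to $2\tanh(1/2)\approx0.924$, whereas the averaged midrange with $H=8$ lowers it to $0.125$ (proofs in Appendix A).

## 4 Polynomial and exponential cost

By (2) the cost is always finite and at most exponential. To say when it is smaller, define

$$\mathfrak e_a=\{X\in\mathfrak g:\mathrm{Ad}(a)^nX\to0\text{ as }n\to\infty\},\qquad\mathfrak e=\sum_{a\in G}\mathfrak e_a.$$

Thus $\mathfrak e_a$ consists of the directions contracted by $a$, and $\mathfrak e$ is an ideal. We say that $G$ has a *common contraction* if $\mathfrak e=\mathfrak e_a$ for a single $a$. In that case $E=\exp\mathfrak e$ is a closed normal subgroup, and $Q=G/E$ has polynomial growth (Appendix B). We write $k$ for the dimension of $Q$ and $D$ for its degree.

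**Theorem 3 (Dichotomy).** *Let $G$ be a connected Lie group.*

*(a) If $G$ has a common contraction, then $N(\varepsilon)\le N_{\rm av}(\varepsilon)\le C\varepsilon^{-(D+k)}$.*

*(b) Otherwise $e^{c/\varepsilon}\le N(\varepsilon)\le e^{C/\varepsilon}$, and the lower bound also holds for adaptive rules.*

Groups of polynomial growth fall under (a), with $\mathfrak e=0$. So do $\mathrm{Aff}(1)$ and $\mathrm{SIM}(2)$, where one dilation contracts all translations. For $\mathrm{Aff}(1)$ it suffices to average over pure dilations, since a unit translation of the input becomes negligible once the input has been shrunk enough.

In $\mathrm{ISO}(1,1)$, a boost that contracts one light-cone direction expands the other, so this group falls under (b). The same holds when the two rates are unequal and the group is not unimodular. Adding dilations to $\mathrm{ISO}(1,1)$ gives $\mathrm{Aff}(1)\times\mathrm{Aff}(1)$, whose cost is $O(\varepsilon^{-4})$. Enlarging a symmetry group can therefore make it exponentially cheaper to impose.

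## 5 Sharp rates

**Exponential cost.** For unimodular groups we can identify the constant in the exponent.

**Theorem 4 (The exponential rate).** *If $G$ is unimodular, then*

$$N(\varepsilon)\ge c\,\mu(B_{2/\varepsilon-1})^{1/2},\qquad N_{\rm av}(\varepsilon)\ge c\,\varepsilon\,\mu(B_{2/\varepsilon-2}),$$

*and the first bound also holds for adaptive rules. Consequently*

$$\lim_{\varepsilon\to0}\varepsilon\log N(\varepsilon)=p,\qquad\liminf_{\varepsilon\to0}\varepsilon\log N_{\rm av}(\varepsilon)\ge2p.$$

*For $\mathrm{ISO}(1,1)$ we have $p=1$ and $\varepsilon\log N_{\rm av}(\varepsilon)\to2$.*

The averaged midrange thus has the best possible rate, and every average has at least twice that rate. For the Lorentz group, Theorem 4 and (2) give $ce^{2/\varepsilon}\le N(\varepsilon)\le C\varepsilon^{-12}e^{2/\varepsilon}$.

**Polynomial cost.** The exponent $D+k$ of Theorem 3 counts the points of a grid of spacing $\varepsilon$ in a ball of $Q$ of radius $1/\varepsilon$. It is not always optimal. Far from the identity, the set of small shifts of a node can be nearly flat in some directions, and these directions need not be sampled.

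Let $j$ be the largest integer such that the $j$-th largest singular value of $\mathrm{Ad}(q)$, on the Lie algebra of $Q$, is bounded below uniformly in $q\in Q$. It counts the directions that conjugation cannot flatten.

**Theorem 5 (The polynomial exponent).** *If $G$ has a common contraction, then*

$$N_{\rm av}(\varepsilon)\ge c\,\varepsilon^{-(D+j)},\qquad N(\varepsilon)\ge c\,\varepsilon^{-(D+j)}\big(\log(1/\varepsilon)\big)^{-D}.$$

*The matching bound $N_{\rm av}(\varepsilon)\le C\varepsilon^{-(D+j)}$ holds in each of the following cases:*

- *$Q$ is compact or abelian, so that $j=k$;*
- *$G=\mathrm{Heis}_3$, where $(D,j)=(4,2)$;*
- *$G=\mathrm{SE}(3)$, where $(D,j)=(3,4)$.*

For $\mathrm{Aff}(1)$ and $\mathrm{SIM}(2)$ we have $Q=\mathbb R$ and $Q=\mathbb R\times\mathrm{SO}(2)$, which completes Table 1. For $\mathrm{Heis}_3$ and $\mathrm{SE}(3)$, a grid in a ball has $\varepsilon^{-7}$ and $\varepsilon^{-9}$ points. The optimal averages are instead supported on submanifolds of dimensions two and four that lie far from the identity (Appendix D).

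## 6 Discussion

Three properties of a group answer three different questions. Volume growth decides whether ball averages become invariant [13], amenability decides whether some averages do, and a common contraction decides whether invariance has polynomial cost. In the polynomial rows of Table 1, nonlinear rules save at most logarithmic factors. In the other rows they save a square root or make invariance possible at all.

For the Lorentz group the cost remains exponential even with adaptive choices. This supports the advice of [13] to use frames or invariant architectures, which escape our lower bounds by using the structure of the input.

**Limitations.** Our results concern scalar outputs and worst cases over models and inputs, and the lower bounds describe free actions. For one model at one input, random sampling can estimate an average more cheaply. We give no guarantee on the risk, and the rules read the model far from the data.

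For a general group with a common contraction we only place the exponent between $D+j$ and $D+k$, and the polynomial lower bounds do not cover adaptive rules. The constant in the exponent of Theorem 3(b) remains open for groups that are not unimodular.

## References

[1] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

[2] T. Coulhon and L. Saloff-Coste. Isopérimétrie pour les groupes et les variétés. *Revista Matemática Iberoamericana*, 9:293–314, 1993.

[3] V. F. Foit, D. W. Hogg, and S. Villar. Group averaging for physics applications: Accuracy improvements at zero training cost. arXiv:2511.09573, 2025.

[4] F. P. Greenleaf. *Invariant Means on Topological Groups and Their Applications*. Van Nostrand Reinhold, 1969.

[5] Y. Guivarc'h. Croissance polynomiale et périodes des fonctions harmoniques. *Bulletin de la Société Mathématique de France*, 101:333–379, 1973.

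[6] D. Hume, J. M. Mackay, and R. Tessera. Poincaré profiles of Lie groups and a coarse geometric dichotomy. arXiv:2011.02963, 2020.

[7] J. W. Jenkins. Growth of connected locally compact groups. *Journal of Functional Analysis*, 12:113–127, 1973.

[8] K. Juschenko and F. M. Schneider. Skew-amenability of topological groups. arXiv:2012.09504, 2020.

[9] J. Lange, E. Linder, S. Raskhodnikova, and A. Vasilyan. Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. arXiv:2308.14716, 2023.

[10] E. Le Gruyer and J. C. Archer. Harmonious extensions. *SIAM Journal on Mathematical Analysis*, 29:279–292, 1998.

[11] L. E. MacDonald, S. Ramasinghe, and S. Lucey. Enabling equivariance for arbitrary Lie groups. arXiv:2111.08251, 2021.

[12] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

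[13] R. Mendiratta, A. S. Lee, and P. Gang. Which physical symmetries can be imposed by averaging? In *Representations for the Physical Sciences Workshop, NeurIPS*, 2026.

[14] C. Rosendal. Amenability, optimal transport and abstract ergodic theorems. arXiv:2509.10686, 2025.

[15] F. M. Schneider and A. Thom. On Følner sets in topological groups. *Compositio Mathematica*, 154, 2018.

[16] B. Tahmasebi and M. Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. In *International Conference on Learning Representations*, 2026. arXiv:2512.11855.

[17] R. Tessera. Asymptotic isoperimetry on groups and uniform embeddings into Banach spaces. *Commentarii Mathematici Helvetici*, 86:499–535, 2011. Numbering as in arXiv:math/0603138.

[18] N. Th. Varopoulos. Analysis on Lie groups. *Revista Matemática Iberoamericana*, 12:791–917, 1996.

[19] W. Zhou, V. F. Foit, D. W. Hogg, and S. Villar. Enforcing symmetries on pre-trained ML models for physics. arXiv:2611.08992, 2026.

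## A Proofs for Section 3

**Discretization.** A *$\delta$-net* for a set $K$ is a set $S$ such that every point of $K$ is within $\delta$ of $S$. We write $\|\cdot\|_1$ for the total variation norm, so two probability distributions are at distance at most $2$.

**Lemma 1.** *Let $\Psi$ be $M_H$, with $K=B_H$, or integration against a probability distribution on a compact set $K$. If $S$ is a finite $\delta$-net for $K$, there is a rule with nodes in $S$ and defect at most $\Delta(\Psi)+2\delta$. In the second case this rule is an average. For $\delta\le1$ one can take $|S|\le C\delta^{-m}\mu(KB_1)$.*

*Proof.* Let $\pi:K\to S$ be a measurable nearest-point map, and put $\Phi(u)=\Psi(u\circ\pi)$. Then $|\Phi(u)-\Psi(u)|\le\delta$ on $\mathcal L$. For the size bound, take a maximal $\delta$-separated subset of $K$. The open balls of radius $\delta/2$ about its points are disjoint and lie in $KB_1$. □

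**Proof of Proposition 1.** Put $t=|h|$. Let $a(r)$ and $b(r)$ be the supremum and infimum of $u$ on $B_r$, and let $a_h(r)$ and $b_h(r)$ be those on $hB_r$. The triangle inequality gives $a_h(r)\le a(r+t)$ and $b(r)\ge b_h(r+t)$. Hence

$$\int_0^H(a_h-a)\le\int_H^{H+t}a-\int_0^ta\le t-\int_0^ta,$$

$$\int_0^H(b_h-b)\le\int_0^tb_h-\int_H^{H+t}b_h\le t+\int_0^tb_h.$$

For $0\le r\le t$, the balls $B_r$ and $hB_{t-r}$ share a point of a geodesic, so $b_h(t-r)\le a(r)$. The two right-hand sides therefore sum to at most $2t$, which gives $M_Hu^h-M_Hu\le t/H$. Replacing $u$ by $-u$ gives the other sign.

If $G$ is not compact, choose $h$ with $|h|$ slightly larger than $2H$, and let $u$ be $-1$ on $B_H$ and $1$ elsewhere. A functional as in the statement takes the values $-1$ at $u$ and $1$ at $u^h$. Its constant is thus at least $2/|h|$, and we let $|h|$ decrease to $2H$.

For (2), apply Lemma 1 with $\delta=\varepsilon^2/2$ and $H=1/(\varepsilon-\varepsilon^2)\le1/\varepsilon+2$. □

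**Proof of Proposition 2.** (a) An amenable connected Lie group has compact sets $F_n\subset B_n$ of positive volume with $\mu(hF_n\triangle F_n)\le C\mu(F_n)/n$ for all $h\in B_1$ [17, Thm. 11]. Lemma 1 with $\delta=1/n$ gives an average with defect at most $C/n$ and at most $e^{Cn}$ nodes.

Conversely, fix a smooth compactly supported probability density $\psi$. If $\phi$ is measurable and $|\phi|\le1$, then $u(g)=\int\phi(y)\psi(g^{-1}y)\,d\mu(y)$ is bounded by one and $C$-Lipschitz. Given an average with weights $w_s$ and defect $\varepsilon$, put $\theta(y)=\sum_sw_s\psi(s^{-1}y)$. Testing against all such $\phi$ shows that $\|\theta(h^{-1}\cdot)-\theta\|_1\le C\varepsilon$ for $h\in B_1$. If $\varepsilon$ can be arbitrarily small, this is Reiter's condition, which implies amenability [4].

(b) Let $a_t$ be the boosts along an axis through the base point $o\in\mathbb H^3$. Let $\sigma$ be the signed distance to the plane through $o$ perpendicular to this axis. On functions of $\sigma$ the Laplacian is $\partial_\sigma^2+2\tanh\sigma\,\partial_\sigma$, so $w=\tanh\sigma$ is harmonic. It is also 1-Lipschitz and bounded by one. The mean value property gives, for every $g$ and $\tau$,

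$$\int_{\mathrm{SO}(3)}w(a_\tau\rho go)\,d\rho=w(a_\tau o)=\tanh\tau.$$

For a rotation $\rho$, put $u_\rho(g)=w(a_{-t/2}\rho go)$ and $h_\rho=\rho^{-1}a_t\rho$. Then $u_\rho\in\mathcal L$ and $u_\rho(h_\rho g)=w(a_{t/2}\rho go)$. By Fubini's theorem, the mean over $\rho$ of $A_\nu u_\rho^{h_\rho}-A_\nu u_\rho$ is $2\tanh(t/2)$. Some $\rho$ achieves at least this value. □

## B Common contractions and the dichotomy

**Contracted directions.** The space $\mathfrak e_a$ is the sum of the generalized eigenspaces of $\mathrm{Ad}(a)$ for eigenvalues of modulus less than one. Since $\mathfrak e$ contains $\mathfrak e_a$ and $\mathfrak e_{a^{-1}}$, all eigenvalues of $\mathrm{Ad}(a)$ on $\mathfrak g/\mathfrak e$ have modulus one.

If $X\in\mathfrak e_a$, then $\mathrm{ad}X$ is nilpotent, because it has conjugates tending to zero. Also $\mathrm{Ad}(a)^nX$ decays exponentially and $\exp(tX)=a^{-n}\exp(t\,\mathrm{Ad}(a)^nX)a^n$. Taking $n$ of order $\log(2+|t|)$ gives

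$$|\exp(tX)|\le C_X\log(2+|t|).\tag{3}$$

**Lemma 2.** *Suppose that $G$ has a common contraction. Then $E=\exp\mathfrak e$ is a closed normal subgroup, and $G/E$ has polynomial growth. There is a subgroup $Q\cong G/E$ such that $(X,q)\mapsto\exp(X)q$ is a diffeomorphism $\mathfrak e\times Q\to G$, and some $a\in Q$ has $\mathfrak e_a=\mathfrak e$.*

*Proof.* Let $\mathfrak e=\mathfrak e_b$. By Engel's theorem $\mathfrak e$ is nilpotent, so its connected subgroup is $\exp\mathfrak e$. No nonzero $X\in\mathfrak e$ is central, and $\mathrm{ad}X=\log\mathrm{Ad}(\exp X)$ is a fixed polynomial in $\mathrm{Ad}(\exp X)$. Hence $\exp:\mathfrak e\to G$ is injective and proper, and $E$ is closed and simply connected. The quotient has polynomial growth by the eigenvalue criterion of Section 2.

The generalized eigenspaces of $\mathrm{Ad}(b)$ of modulus one span a subalgebra complementary to $\mathfrak e$. Its connected subgroup $Q$ covers $G/E$, so $b=a\exp Y$ with $a\in Q$ and $Y\in\mathfrak e$. The map $\mathrm{Ad}(\exp Y)$ is trivial on the successive quotients of the lower central series of $\mathfrak e$. Therefore $\mathrm{Ad}(a)$ and $\mathrm{Ad}(b)$ have the same eigenvalues on $\mathfrak e$, and $\mathfrak e_a=\mathfrak e$.

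The kernel $Q\cap E$ of the covering is central in $Q$, so it commutes with $a$. Since conjugation by $a$ contracts $E$, this kernel is trivial. Thus $G=E\rtimes Q$. □

**Proof of Theorem 3(a).** Give $Q$ the induced Riemannian metric, whose distance dominates $d$. Let $\nu$ be the distribution on $Q$ with density proportional to $(n-|q|_Q)_+$. A left shift by $q_0$ changes this function by at most $|q_0|_Q$ at each point, and its integral is of order $n^{D+1}$. Hence $\|q_0\nu-\nu\|_1\le C/n$ for $q_0$ in a fixed bounded set.

Put $\Psi(u)=\int u(qa^{-T})\,d\nu(q)$. Each $h\in B_1$ has the form $\exp(X)q_0$ with $X\in\mathfrak e$ and $q_0\in Q$ bounded, and

$$hqa^{-T}=q_0qa^{-T}\exp\big(\mathrm{Ad}(a)^T\mathrm{Ad}(q_0q)^{-1}X\big).$$

On the support of $\nu$, the vector $\mathrm{Ad}(q_0q)^{-1}X\in\mathfrak e$ has norm at most $e^{Cn}$. For a suitable integer $T\le C'n$, the last factor therefore has length at most $1/n$. It follows that $\Delta(\Psi)\le C/n$.

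The points $qa^{-T}$ lie in a ball of $Q$ of radius $Cn$, which has a $1/n$-net of size $Cn^{D+k}$. Lemma 1 completes the proof. □

**Lemma 3.** *Suppose that a rule, possibly adaptive, uses at most $N$ evaluations and has defect at most $\varepsilon$. Then $B_{2/\varepsilon-1}$ is covered by $N^2$ sets of the form $g_1B_2g_2^{-1}$.*

*Proof.* Let $S_-$ and $S_+$ be the nodes read on the constant profiles $-1$ and $1$. The profile $u=\min\{1,d(\cdot,S_-)-1\}$ equals $-1$ on $S_-$, so $\Phi(u)=-1$. If $h\notin S_-B_2S_+^{-1}$, then $u^h=1$ on $S_+$, so $\Phi(u^h)=1$. By (1) this forces $2<(|h|+1)\varepsilon$. □

When $G$ is not unimodular, the sets in Lemma 3 can have arbitrarily large volume. The next lemma replaces a volume count.

**Lemma 4.** *Let $X_1,\dots,X_r$ be a basis of $\mathfrak e$. If $G$ has no common contraction, there is $c>0$ such that $\max_i\|\mathrm{ad}(\mathrm{Ad}(g)X_i)\|\ge c$ for all $g\in G$.*

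*Proof.* Let $\mathfrak z$ be the centre of $\mathfrak g$, which $\mathrm{Ad}(G)$ fixes pointwise. The function $X\mapsto\|\mathrm{ad}X\|$ is a norm on $\mathfrak e/(\mathfrak e\cap\mathfrak z)$. If the conclusion fails, some $\mathrm{Ad}(a)$ has norm less than one on this quotient. Then $\mathfrak e=\mathfrak e_a\oplus(\mathfrak e\cap\mathfrak z)$, and $\mathrm{Ad}(a)$ has no eigenvalue of modulus greater than one on $\mathfrak g$.

Eigenvalues multiply under the bracket, so $\mathfrak e_a$ is an ideal. The group acts trivially on $\mathfrak e/\mathfrak e_a$, so every contracted vector has zero image there. Hence $\mathfrak e=\mathfrak e_a$, a contradiction. □

**Proof of Theorem 3(b).** The upper bound follows from (2). For the lower bound, choose a basis $X_1,\dots,X_r$ of $\mathfrak e$ in which each vector is contracted by some element. Put

$$h(t)=\exp(t_1X_1)\cdots\exp(t_rX_r),\qquad t\in[0,T]^r,\qquad T=e^{c_0/\varepsilon}.$$

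By (3), all these elements lie in $B_{2/\varepsilon-1}$ if $c_0$ is small. Lemma 3 gives $g_1,g_2$ such that $g_1^{-1}h(t)g_2\in B_2$ on a subset $U$ of the cube of relative volume at least $N^{-2}$.

Let $P(t)=\mathrm{Ad}(g_1^{-1}h(t)g_2)$. Each $\mathrm{ad}X_i$ is nilpotent, so the entries of $P$ and $P^{-1}$ are polynomials of degree at most $l=rm$. They are bounded on $U$ by a constant independent of $g_1,g_2$.

The Remez inequality of Brudnyi and Ganzburg [1] states that a polynomial $F$ of degree at most $l$ on a convex body $K\subset\mathbb R^r$ satisfies

$$\sup_K|F|\le(4r|K|/|U|)^l\sup_U|F|$$

for every $U\subset K$ of positive measure. Thus $\|P(t)^{\pm1}\|\le CN^{2l}$ on the whole cube. Along the $i$-th coordinate axis,

$$P(0)^{-1}P(\tau e_i)=\exp\big(\tau\,\mathrm{ad}(\mathrm{Ad}(g_2^{-1})X_i)\big).$$

This is a polynomial in $\tau$ of degree at most $m$, bounded by $CN^{4l}$ on $[0,T]$. Its derivative at zero therefore has norm at most $CN^{4l}/T$. By Lemma 4 that norm is at least $c$ for some $i$, so $N^{4l}\ge c\,e^{c_0/\varepsilon}$. □

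## C The exponential rate

**Proof of Theorem 4.** In a unimodular group, each set in Lemma 3 has volume $\mu(B_2)$. Hence $N^2\mu(B_2)\ge\mu(B_{2/\varepsilon-1})$, and together with (2) this gives $\varepsilon\log N(\varepsilon)\to p$.

Now let $A$ be an average with nodes $S$ and defect at most $\varepsilon$. Put $u=\min\{1,d(\cdot,S)-1\}$, so that $Au=-1$. For $|h|\le2/\varepsilon-2$, inequality (1) gives $Au^h\le1-\varepsilon$. Since $u=1$ outside $SB_2$, we obtain

$$\sum_sw_s\mathbf 1\{hs\in SB_2\}\ge\varepsilon/2.$$

Integrating over $h$ gives $|S|\,\mu(B_2)\ge(\varepsilon/2)\,\mu(B_{2/\varepsilon-2})$.

It remains to treat $\mathrm{ISO}(1,1)$. In light-cone coordinates $v=(x,y)$, its product is $(v,s)(v',s')=(v+L_sv',s+s')$, with $L_s=\mathrm{diag}(e^s,e^{-s})$. We use the metric $e^{-2s}dx^2+e^{2s}dy^2+ds^2$. The measure $dx\,dy\,ds$ is invariant on both sides. Moving first in $x$, then in $s$ and then in $y$ shows that $B_{r+3}$ contains the box $|x|\le1$, $|y|\le e^r$, $-r-1\le s\le-r$. Hence $p\ge1$.

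Let $\Psi$ be the mean over

$$K=\{(0,s)(w,0):0\le s\le n,\ w\in[0,n^2]\times[0,n^2e^n]\}.$$

An element of $B_1$ has the form $(0,s_0)(v,0)$ with $|s_0|\le1$ and $|v|\le C$. On the left it acts by $(s,w)\mapsto(s+s_0,w+L_{-s}v)$, so $\Delta(\Psi)\le2/n+C/n^2$. On the right it acts by $(s,w)\mapsto(s+s_0,L_{-s_0}w+v)$, so $\mu(KB_1)\le Cn^5e^n$.

Lemma 1 with $\delta=n^{-2}$ now gives $\limsup\varepsilon\log N_{\rm av}(\varepsilon)\le2$. The lower limit is at least $2p\ge2$, so $p=1$ and the limit is $2$. □

## D The polynomial exponent

**Reduction to polynomial growth.** Give $Q=G/E$ the quotient metric. The projection is 1-Lipschitz and maps $B_1$ onto the unit ball of $Q$. Pulling back profiles therefore turns a rule or average for $G$ into one for $Q$, with no more nodes and no larger defect. For the lower bounds we may thus assume that $G=Q$. In particular, $\mu$ is invariant under right translation and inversion.

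**Lemma 5.** *Suppose that a finite set $Z$ has at most $M$ points in every unit ball, and let $\beta$ be uniform on $B_1$. For all $g\in G$ and all sufficiently small $\delta$,*

$$\mathbb P\big(d(\beta g,Z)\le\delta\big)\le C_1M\delta^j.$$

*Proof.* By the definition of $j$, applied to $g^{-1}$, there is a $j$-dimensional subspace on which $\mathrm{Ad}(g)$ has norm at most $C$. Exponentiate a grid of spacing $C'\delta$ in a ball of this subspace of small fixed radius. This gives $L\ge c\delta^{-j}$ elements $a_i$ with

$$|a_i|\le\tfrac12,\qquad|ga_ig^{-1}|\le1,\qquad|a_ia_{i'}^{-1}|>2\delta\quad(i\ne i').$$

The sets $B_\delta a_i$ are then disjoint subsets of $B_1$.

For $z\in Z$, let $U_z=B_1\cap zB_\delta g^{-1}$. Its $L$ right translates $U_zga_ig^{-1}$ are disjoint and lie in $B_2\cap zB_1g^{-1}$. Each point belongs to at most $M$ of the sets $zB_1g^{-1}$. Hence $L\sum_z\mu(U_z)\le M\mu(B_2)$, which proves the bound. □

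**Sparse and crowded nodes.** Let $S$ be a set of $N$ nodes, and let $M>0$. Call a node $s$ *sparse* if $|S\cap sB_2|\le M$, and *crowded* otherwise. Write $S_0$ and $S_1$ for the two classes. Lemma 5 applies to $S_0$.

Every $g$ in $W=S_1B_1$ satisfies $|S\cap gB_3|>M$, while $\int|S\cap gB_3|\,d\mu(g)=N\mu(B_3)$. Therefore

$$N\ge M\mu(W)/\mu(B_3).\tag{4}$$

Both lower bounds follow by showing that $W$ is large when $M$ is a small multiple of $\varepsilon^{-j}$.

**Lower bound for averages.** Let $A$ be an average with defect at most $\varepsilon$, and choose $M$ so that $C_1M(4\varepsilon)^j=1/4$. Draw a node $s$ according to the weights and, independently, $\beta$ uniformly from $B_1$.

The profile $u=\min\{1,d(\cdot,S)\}$ has $Au=0$, so $\mathbb E\,u(\beta s)\le\varepsilon$. By Markov's inequality, $d(\beta s,S)\le4\varepsilon$ with probability at least $3/4$. By Lemma 5, it follows that $d(\beta s,S_1)\le4\varepsilon$ with probability at least $1/2$.

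The profile $v=(1-d(\cdot,S_1))_+$ thus has $\mathbb E\,Av^\beta\ge1/2-2\varepsilon$. By (1), $Av^h\ge1/4$ for all $|h|\le R=1/(8\varepsilon)$. Integrating over $h$ gives

$$\mu(B_R)/4\le\int v\,d\mu\le\mu(W),$$

and (4) yields $N\ge c\varepsilon^{-(D+j)}$. □

**Arbitrary rules.** A general rule has no weights to integrate against. We instead move its nodes along a path, and at each step raise the profile as far as the Lipschitz condition allows without changing the values being read. Each step is a McShane extension [12].

Given points $x_0,\dots,x_T$, with $x_0$ the identity, a *chain* is a sequence $y_t\in x_tS$. It is *short* if $\sum_td(y_{t-1},y_t)<1$.

**Lemma 6.** *If there is no short chain, every rule with nodes $S$ satisfies*

$$\Delta(\Phi)\sum_{t=1}^T\lceil d(x_{t-1},x_t)\rceil\ge1.$$

*Proof.* Define $v_t\in\mathcal L$ by

$$v_t(g)=\min\Big\{1,\ \min_{y_i\in x_iS}\Big[\sum_{i=1}^td(y_{i-1},y_i)+d(y_t,g)\Big]\Big\}.$$

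Then $v_0=0$ on $S$, and $v_T=1$ everywhere. The triangle inequality gives $v_t\ge v_{t-1}$, and the choice $y_t=g$ gives equality on $x_tS$. Hence $\Phi(v_t^{x_t})=\Phi(v_{t-1}^{x_t})$. By (1), this differs from $\Phi(v_{t-1}^{x_{t-1}})$ by at most $\lceil d(x_{t-1},x_t)\rceil\Delta(\Phi)$. Summing over $t$ proves the claim. □

**Lower bound for arbitrary rules.** Let $\Phi$ have $N$ nodes and defect at most $\varepsilon$. We may assume $N\le\varepsilon^{-(D+j)}$. Put

$$J=\lceil8\log(4N)\rceil,\qquad\ell=\lfloor1/(8J\varepsilon)\rfloor,\qquad T=J\ell,\qquad\delta=1/T.$$

Then $J\le C\log(1/\varepsilon)$ and $1/(16\varepsilon)\le T\le1/(8\varepsilon)$. Choose $M$ so that $C_1M\delta^j=\eta^2$, for a constant $\eta<1$ fixed below.

Independently draw $z_1,\dots,z_J$ uniformly from $B_\ell$ and $\beta_1,\dots,\beta_T$ uniformly from $B_1$. For $t\ge1$, set $x_t=z_{\lceil t/\ell\rceil}\beta_t$. This path has $J$ blocks of $\ell$ steps, and

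$$\sum_t\lceil d(x_{t-1},x_t)\rceil\le2T+2J\ell\le1/(2\varepsilon).$$

By Lemma 6, every outcome has a short chain $y_t=x_ts_t$. We show that this is impossible if $\mu(W)\le\mu(B_\ell)/4$.

*Crowded nodes.* A short chain stays within distance one of $y_0\in S$. So if $s_t$ is crowded, then $x_t^{-1}y_0\in W$. For fixed $y_0$ this event has probability at most $1/4$, as one sees by conditioning on $\beta_t$. The fractions of such times in the $J$ blocks are independent. By Hoeffding's inequality, their mean is at least $1/2$ with probability at most $e^{-J/8}\le1/(4N)$. Summing over $y_0$, we find that with probability at least $3/4$, every short chain uses sparse nodes at $T/2$ or more of the times $1,\dots,T$.

*Sparse nodes.* We use a Peierls count of discretized chains. Fix a maximal $\delta$-separated set $\Lambda\subset G$. Given a short chain, put $\hat y_0=y_0$, and for $t\ge1$ choose $\hat y_t\in\Lambda$ within $\delta$ of $y_t$. Then $\sum_td(\hat y_{t-1},\hat y_t)\le3$.

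A ball of radius $r\le3$ contains at most $C(1+r/\delta)^k$ points of $\Lambda$. Hence there is a constant $C_2\ge1$ with

$$\sum_{y'\in\Lambda\cap yB_3}e^{-d(y,y')/\delta}\le C_2\qquad\text{for all }y\in G.$$

Each sequence of total length at most $3$ has weight $\prod_te^{-d(\hat y_{t-1},\hat y_t)/\delta}\ge e^{-3T}$. There are therefore at most $N(e^3C_2)^T$ such sequences in $S\times\Lambda^T$, and this family does not depend on the random path.

If $s_t$ is sparse, then $d(x_t^{-1}\hat y_t,S_0)\le\delta$. For a fixed sequence $\hat y$, and conditionally on the $z_i$, these events are independent. Each has probability at most $\eta^2$, by Lemma 5 applied to $\beta_t^{-1}$. The probability that at least $T/2$ of them occur is thus at most $(2\eta)^T$.

Take $\eta=1/(4e^3C_2)$. The probability that some short chain uses sparse nodes at $T/2$ or more times is then at most $N2^{-T}\le1/4$.

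The two estimates show that with probability at least $1/2$ there is no short chain, a contradiction. Hence $\mu(W)>\mu(B_\ell)/4$, and (4) gives

$$N\ge cT^j\ell^D\ge c\,\varepsilon^{-(D+j)}\big(\log(1/\varepsilon)\big)^{-D}.\qquad\square$$

**Matching upper bounds.** If $Q$ is compact or abelian, then $j=k$ and Theorem 3(a) applies. For the two remaining groups we may choose the metric. Left-invariant Riemannian metrics are bi-Lipschitz equivalent, so the choice changes the defect of an average by at most a constant factor.

**Rigid motions.** Write elements of $\mathrm{SE}(3)$ as $(v,R)$, with the product of the Euclidean metric and a bi-invariant metric. The degree is $3$. Rotations act isometrically on the Lie algebra, and a translation commutes with all translations and with the rotations about its own direction. Hence $j\ge4$.

Let $\nu$ be the law of $(v,R)$, where $v$ is uniform in the shell $n\le|v|\le2n$ and $R$ is uniform on the circle of rotations with $Re_1=v/|v|$. This law is invariant under left multiplication by rotations.

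A translation $b$ with $|b|\le1$ sends $(v,R)$ to $(v+b,R)$. Let $R'$ be the smallest rotation taking the direction of $v$ to that of $v+b$. Then $(v+b,R)$ is within $C/n$ of $(v+b,R'R)$. Given $v$, the rotation $R'R$ is uniform on the circle belonging to $v+b$. The shell and its translate differ in a fraction $O(1/n)$ of their volume, so the law of $(v+b,R'R)$ is within $C/n$ of $\nu$ in total variation. Integration against $\nu$ therefore has defect at most $C/n$.

The shell has a $1/n$-net of size $Cn^6$. Taking $Cn$ points on the circle over each of its points gives a $C/n$-net for the support of $\nu$. Lemma 1 yields $N_{\rm av}(\varepsilon)\le C\varepsilon^{-7}$, and comparison with the lower bound shows that $j=4$.

**The Heisenberg group.** Use the product

$$(x,y,z)(x',y',z')=(x+x',\,y+y',\,z+z'+xy')$$

and the metric $dx^2+dy^2+(dz-x\,dy)^2$. The degree is $4$. Since $\mathrm{Ad}(g)-I$ has rank at most one, $j\ge2$.

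Let $\nu$ be the law of $(x,y,0)$, with $(x,y)$ uniform in the square $[n^2,n^2+n]\times[0,n]$. For $h=(x_0,y_0,z_0)\in B_1$, put $\xi=-(z_0+x_0y)/(x+x_0)$. Then $|\xi|\le C/n$ and

$$h\,(x,y,0)\,(0,\xi,0)=(x+x_0,\ y+y_0+\xi,\ 0).$$

So $h(x,y,0)$ is within $C/n$ of the point on the right. The resulting map of the square into the plane is injective, moves coordinates by at most $C$, and has Jacobian $x/(x+x_0)=1+O(n^{-2})$. It therefore changes $\nu$ by at most $C/n$ in total variation, and integration against $\nu$ has defect at most $C/n$.

The metric on the plane $z=0$ is $dx^2+(1+x^2)dy^2$. A grid with spacing $1/n$ in $x$ and $1/n^3$ in $y$ is thus a $C/n$-net for the square, with at most $Cn^6$ points. Lemma 1 yields $N_{\rm av}(\varepsilon)\le C\varepsilon^{-6}$, and comparison with the lower bound shows that $j=2$. This completes the proof of Theorem 5. □
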